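# A Short Proof for the Linear Programming Polytope of Binary Constraint Problems with Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** For fixed k, the convex hull of the solutions of a binary constraint problem of tree-width at most k is the projection of a polynomial-size linear program with integer extreme points. We prove this known theorem by finding one solution in the support of an extreme point and observing that the two must coincide. We also show that the decomposition-free model of Sellmann, Mercier, and Leventhal is inexact for every k ≥ 2, and that adding variables for the smaller subsets repairs it.

**Keywords:** constraint programming, integer programming, polyhedral combinatorics, tree-width

## 1 Introduction

A tractable part of a combinatorial problem can be exploited by a dedicated search routine or by a tight relaxation. The relaxation has the advantage that it remains usable when side constraints are added. It is therefore natural to ask which tractable constraint problems have small and exact linear programming (LP) descriptions.

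Sellmann, Mercier, and Leventhal [12] addressed this question for binary constraint problems (BCPs). Their main result, Theorem 2 of [12], says that a BCP of bounded tree-width can be written as a polynomial-size integer program (IP) with the integrality property. They derived it from their Theorem 1, which asserts that the so-called support formulation is exact on trees. That assertion turned out to be false [11] (see also [5]). The main result is nevertheless true, and we know of two kinds of proof.

Proofs of the first kind write a fractional point as a convex combination of solutions. The junction tree argument multiplies conditional probabilities and verifies the resulting marginals by induction [14]; see [1] for its use in integer programming. Kolman and Koutecký [5] match multisets of integer vectors along a nice tree-decomposition. The gluing lemma of Margot [7], in the form given by Kolman, Koutecký, and Tiwary [6], matches convex combinations across one separator at a time. Proofs of the second kind certify optimality through a dual solution. This is obtained from a dynamic program [8], or combined with arc-consistency, as in [15] and [9, Sect. 6.3].

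In this paper, we prove the theorem at full strength without constructing either object. We only ask which coordinates of an extreme point are positive. One pass down the tree finds a solution among them, and because the model consists of equations and sign constraints, this solution is the extreme point. The whole argument is the proof of Theorem 1 below.

The ingredients are old. The model is the standard one of locally consistent marginals [5, 14]. The pass down the tree is Freuder's backtrack-free search [4], and the idea of running it on the support of an LP solution is taken from [12]. The last step is the textbook fact that an extreme point of a system in standard form is determined by its support [10], familiar from proofs of the Birkhoff–von Neumann theorem. Our contribution is to observe that these steps suffice. We have not seen the theorem proved this way, although an argument this short may be folklore.

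Theorem 3 of [12] asserts exactness for a Sherali-Adams-like model [13] that needs no tree-decomposition. We show that it is false as stated for every k ≥ 2, and we prove a corrected version.

## 2 Binary Constraint Satisfaction

We first fix notation.

**Definition 1 (Binary Constraint Problem).**

- A *BCP* $\mathcal P$ has variables $V=\{X_1,\dots,X_n\}$, $n\ge1$, with finite domains $D_1,\dots,D_n$ of size at most $d$, and a set of constraints. Each constraint lists the allowed pairs of values for two variables, which form its *scope*.
- A *tuple* on $S\subseteq V$ assigns domain values to the variables in $S$ and satisfies every constraint whose scope lies in $S$. We write $D_S$ for the set of tuples on $S$. A *solution* is a tuple on $V$.
- Two tuples *agree* if they coincide on their common variables.

Note that every restriction of a tuple is a tuple. The *original* IP variables are the indicators $y_{ia}$ of the assignments $X_i=a$. The *solution polytope* of $\mathcal P$ is the convex hull of its solutions in these variables.

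**Definition 2 (Tree-Width).** A *tree-decomposition* of $\mathcal P$ is a tree whose nodes, called *bags*, are subsets of $V$ such that

- (a) every variable and every scope is contained in some bag, and
- (b) the bags that contain any given variable form a connected subtree.

The *tree-width* of $\mathcal P$ is the least $k$ for which some tree-decomposition has at most $k+1$ variables in each bag.

## 3 The Equality Formulation

Let $H$ be a graph whose nodes are subsets of $V$. We introduce a variable $y_t$ for each tuple $t$ on each node. For a node $\{X_i\}$, these are the original variables $y_{ia}$. For any tuple $r$, let

$$y(S,r)=\sum_{t\in D_S,\ t\text{ agrees with }r} y_t .$$

**Equality model $E_{LP}(H)$**

$$\sum_{t\in D_S}y_t=1\qquad\text{for all nodes } S \tag{1}$$

$$y(S,r)=y(S',r)\qquad\text{for all edges }\{S,S'\}\text{ and all } r\in D_{S\cap S'} \tag{2}$$

$$y\ge 0 \tag{3}$$

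Requiring $y$ to be integer gives $E_{IP}(H)$. For a solution $\sigma$, let $\chi^\sigma_t=1$ if $t$ is a restriction of $\sigma$, and $\chi^\sigma_t=0$ otherwise. The vector $\chi^\sigma$ is feasible for every $H$: it selects one tuple on each node, and both sides of (2) indicate whether $r$ is a restriction of $\sigma$.

By (1) and (3), the feasible region lies in the unit cube. It is therefore the convex hull of its extreme points, and every feasible integer point is extreme.

## 4 Tree-Structured Models

We can now give the central argument.

**Theorem 1.** *If $T$ is a tree-decomposition of $\mathcal P$, then the extreme points of $E_{LP}(T)$ are exactly the vectors $\chi^\sigma$, where $\sigma$ ranges over the solutions of $\mathcal P$.*

*Proof.* Each $\chi^\sigma$ is feasible and integer, hence extreme. Conversely, let $y$ be an extreme point, and call a tuple $t$ *live* if $y_t>0$.

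Root $T$ anywhere. By (1), the root has a live tuple. By (2), a live tuple on a bag agrees with some live tuple on each child, since a positive sum has a positive term. So, going down the tree, we can pick one live tuple per bag that agrees with the pick at its parent. By (b), the picks are restrictions of a single assignment $\sigma$, and by (a), $\sigma$ is a solution.

Now $\chi^\sigma$ satisfies (1) and (2), and it vanishes wherever $y$ does. Hence both points $y\pm\varepsilon(y-\chi^\sigma)$ are feasible for small $\varepsilon>0$. Since $y$ is extreme, $y=\chi^\sigma$. □

It is instructive to compare this with the junction tree argument, the shortest earlier proof that we know. That argument makes the same descent, but at random. It must define conditional probabilities, exclude zero denominators, and prove by induction that every tuple $t$ is picked with probability exactly $y_t$. Here, any live tuple will do, and the definition of an extreme point replaces all of this accounting. Nor do we need a separate proof that the IP models the BCP, because its integer points are extreme and thus come from solutions.

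## 5 Models for Bounded Tree-Width

To obtain the main result of [12], it only remains to count.

**Theorem 2.** *Fix $k$. Every BCP of tree-width at most $k$ can be expressed, in polynomial time, as an IP of size $O(nd^{k+1})$ that contains the original variables and has the integrality property. Its integer points correspond one-to-one to the solutions, and its relaxation projects onto the solution polytope.*

*Proof.* For fixed $k$, a tree-decomposition with bags of size at most $k+1$ can be computed in linear time whenever one exists [2]. Contract edges between nested bags, keeping the larger bag, for as long as possible. The remaining bags are distinct and non-empty. There are at most $n$ of them, since after rooting each is the topmost bag of some variable. Attach each singleton $\{X_i\}$ that is not yet a bag as a leaf to a bag containing $X_i$, and call the result $T$.

The tree $T$ has at most $2n$ bags, and each bag or edge contributes $O(d^{k+1})$ variables, equations, and non-zero coefficients to $E_{IP}(T)$. The remaining claims follow from Theorem 1. □

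We next dispense with the decomposition. Let $K_k$ be the complete graph on all non-empty sets of at most $k+1$ variables. As in tree clustering [3], we may regard each node $S$ as a variable with domain $D_S$, and require the values of adjacent nodes to agree. The support encoding of [12] expresses this requirement by inequalities.

**Support model $S_{LP}(H)$:** constraints (1), (3), and

$$y_s\le y(S',s)\qquad\text{for all ordered pairs }(S,S')\text{ of adjacent nodes and all } s\in D_S. \tag{4}$$

Its integer version is $S_{IP}(H)$. For disjoint $S$ and $S'$, both (2) and (4) are redundant.

**Theorem 3.** *Fix $k$, and let $\mathcal P$ have tree-width at most $k$. Then $E_{LP}(K_k)$ and $S_{LP}(K_k)$ have polynomial size, and both project onto the solution polytope. In particular, for every linear objective in the original variables, each has the same value as its integer version.*

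*Proof.* There are at most $(n+1)^{k+1}$ nodes with at most $d^{k+1}$ tuples each, so the size is polynomial. Both models contain every $\chi^\sigma$.

The tree $T$ from the proof of Theorem 2 is a subgraph of $K_k$. Thus a point of $E_{LP}(K_k)$ restricts to a point of $E_{LP}(T)$ with the same original coordinates. By Theorem 1, these coordinates lie in the solution polytope.

For the support model, we show that (2) is implied. Let $A\subsetneq S$ be nodes. By (4), $y_r\le y(S,r)$ for all $r\in D_A$. By (1), each side sums to 1 over $r$, so $y_r=y(S,r)$. This also holds trivially for $A=S$. Taking $A=S\cap S'\neq\emptyset$ shows that both sides of (2) equal $y_r$. □

## 6 Counterexamples for the Original Support Models

The results above are now proved. This section explains why Theorems 1 and 3 of [12] had to be modified.

The model in Theorem 1 of [12] uses only the original variables. For each constraint, it bounds the weight of a value by the total weight of its allowed partners. Its failure was first reported in [11], and a small example shows the reason. Take $D_1=D_2=\{1,2,3\}$ with the allowed pairs $(1,1),(2,1),(3,2),(3,3)$. Every solution has

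$$y_{11}+y_{12}+y_{22}+y_{23}=1,$$

while the feasible point $y\equiv 1/3$ has value $4/3$. The support of this point does contain solutions. However, each of them leaves slack in an inequality that is tight at $y$, and so the last step of our proof does not apply.

The model in Theorem 3 of [12] is, up to redundant rows, $S_{LP}(K_k^-)$, where $K_k^-$ keeps only the nodes of size $1$ and of size exactly $k+1$. We have not seen the following failure recorded, though we have not been able to consult the full text of [11].

**Proposition 1.** *For every $k\ge2$, there are a BCP of tree-width 2 and a linear objective in the original variables such that the maximum over $S_{LP}(K_k^-)$ exceeds the maximum over $S_{IP}(K_k^-)$.*

*Proof.* Let $n\ge k+2$ be odd, $\varepsilon=1/(2n)$, and $M=(2/\varepsilon)^{k+1}$. Arrange $X_1,\dots,X_n$ in a cycle. A value is a triple $(a,b,c)$ of two bits $a,b$ and a label $c\in\{1,\dots,M\}$. The constraints say that the second bit of each variable equals the first bit of the next. A value *switches* if $a\ne b$, and the objective counts the switching variables.

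An integer point selects pairwise agreeing tuples, and every scope lies in a node. It therefore describes a solution. The number of switches around the cycle is even, so the integer value is at most $n-1$.

Every node $S$ omits some variable, and hence consists of disjoint paths of the cycle. Draw a random tuple on $S$ by the following independent choices: the first bit of each path is uniform, each variable switches with probability $1-\varepsilon$, and each label is uniform. Let $y_t$ be the probability of drawing $t$. Then (1) and (3) hold, and the objective value is $n(1-\varepsilon)=n-1/2$. It remains to check (4).

The value of $X_i$ has the same distribution in every node that contains $X_i$, since its first bit is always uniform and independent of its own switch and label. This gives (4), in both directions, between $\{X_i\}$ and any such node.

Finally, let $S\neq S'$ have size $k+1$, and let $s\in D_S$. For every $t\in D_{S'}$ we have

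$$y_s\le M^{-(k+1)}\qquad\text{and}\qquad y_t\ge\left(\frac{\varepsilon}{2M}\right)^{k+1}=M^{-(k+2)}.$$

The tuple $s$ extends to a solution: choose arbitrarily the labels and the shared bits that it leaves undetermined. Restrict this solution to $S'$ and vary the label of one variable in $S'\setminus S$. This gives $M$ tuples on $S'$ that agree with $s$. Therefore $y(S',s)\ge M^{-(k+1)}\ge y_s$. □

## 7 Summary and Future Work

We have derived the polynomial-size LP description of BCPs with bounded tree-width from two observations. The support of an extreme point contains a solution, and in a model made of equations and sign constraints, that solution is the extreme point. The same result shows that the decomposition-free support model is exact for tree-width at most $k$ once it has variables for all sets of at most $k+1$ variables.

Two questions suggest themselves. How large can the gap of the unrepaired model be when the domains are small? And for which other tractable constraint classes is there a small system of equations such that the support of every non-negative feasible point contains a solution? For any such system, the last step of our proof gives integrality at once.
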